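# Coupling moduli and the dimension-free complexity of monotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gap, D-gap and extragradient methods learn about an equilibrium bifunction $f$ by solving optimization problems in its second argument. We determine how many such problems are needed in high dimension when no Lipschitz condition on the derivatives is available. Let $\Gamma(t)$ bound the mixed differences of $f$ at scale $t$, with $\Gamma(t)$ nondecreasing and $\Gamma(t)/t^2$ nonincreasing. For monotone problems on compact convex sets of Euclidean diameter $D$, the best worst-case Minty gap after $N$ subproblems is $\Gamma(D/\sqrt N)$, up to absolute constants. It is attained without knowing $\Gamma$. The lower bound holds for symmetric zero-sum games in dimension polynomial in $N$, even for randomized methods that see the whole function $f(x,\cdot)$ at each query. Thus, for Lipschitz payoffs, exact best responses do not improve the subgradient rate $N^{-1/2}$, however they are regularized. For deterministic methods, the lower bound also holds when the mappings $\nabla_x f(x,\cdot)$ are monotone, as D-gap descent requires. The ordinary gap has the same optimal rate if $f$ is concave in its first argument or if $\Gamma(t)=Mt^\gamma$ with $1<\gamma\le2$. It has that rate up to a factor $(\log N)^{3/2}$ if $\Gamma$ comes from a concave modulus of continuity of $\nabla_x f(x,\cdot)$.

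**Keywords:** Equilibrium problem, gap function, best response, oracle complexity, monotonicity.

## 1 Introduction

This paper is concerned with the *equilibrium problem*

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0\quad\text{for all } y\in C. \tag{EP}$$

Here $C\subset\mathbb R^n$ is nonempty, convex and compact, with Euclidean diameter at most $D>0$. The bifunction $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is continuous, and for each $x\in C$ the function $f(x,\cdot)$ is convex and vanishes at $x$. Convex minimization, variational inequalities and convex games are special cases (see [4]).

Fixed point, extragradient, gap and D-gap methods share one basic operation. They freeze the first argument of $f$ and solve a convex subproblem such as

$$\min\{\, f(x,y)+\tfrac{\sigma}{2}\|y-z\|^2 : y\in C\,\},\qquad \sigma\ge0. \tag{1}$$

The D-gap methods of [9, 14] require the mappings $\nabla_xf(x,\cdot)$ to be strongly monotone and Lipschitz continuous. Bigi and Passacantando [5] removed both requirements. For continuously differentiable $f$ and bounded $C$, their method converges provided that

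$$\langle\nabla_xf(x,y)-\nabla_xf(x,y'),\,y-y'\rangle\ge0\qquad \text{for all } x\in\mathbb R^n,\ y,y'\in C. \tag{2}$$

They compare algorithms experimentally by counting subproblems, and give no rate. Their work raises the following question: *once Lipschitz continuity of $\nabla_xf(x,\cdot)$ is dropped, how many subproblems does the best possible method need?*

Recent analyses of gap descent and corrected best responses still use Lipschitz conditions [2, 10]. Upper bounds under weaker regularity are known for the mirror-prox method and its extensions [17, 22, 23]. The classical lower bounds do not settle the question. The bound $N^{-1/2}$ for nonsmooth problems [18] uses local information about a minimization problem, and a single subproblem (1) solves that problem exactly. The bounds for bilinear problems [15, 19, 26] address Lipschitz gradients, for which the rate is $N^{-1}$.

There is also reason to expect subproblems to help. Exact proximal steps improve $N^{-1/2}$ to $N^{-1}$ for sums of a fixed number of Lipschitz convex functions [24], and for nonsmooth saddle problems coupled through a matrix of bounded norm [7]. To our knowledge, it was not known whether the same improvement is possible for general Lipschitz convex–concave games.

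We answer these questions in terms of one quantity. Put

$$\Delta(x,x';y,y')=f(x,y)-f(x,y')-f(x',y)+f(x',y'),$$

and define the *coupling modulus* of $f$ by

$$\Gamma_f(t)=\max\{\,|\Delta(x,x';y,y')| : x,x',y,y'\in C,\ \|x-x'\|\le t,\ \|y-y'\|\le t\,\}. \tag{3}$$

Call $\Gamma:(0,\infty)\to(0,\infty)$ *admissible* if $\Gamma(t)$ is nondecreasing and $\Gamma(t)/t^2$ is nonincreasing. For every admissible $\Gamma$, we prove that the optimal Minty gap after $N$ subproblems is of order

$$\Gamma(D/\sqrt N).$$

The worst case is taken over all dimensions, all feasible sets of diameter at most $D$, and all monotone $f$ with $\Gamma_f\le\Gamma$. Accuracy $\varepsilon$ therefore takes order $(MD/\varepsilon)^2$ subproblems for $M$-Lipschitz bifunctions. It takes order $(MD^{1+\nu}/\varepsilon)^{2/(1+\nu)}$ subproblems when $\nabla_xf(x,\cdot)$ is $\nu$-Hölder with constant $M$.

The main contribution is the lower bound. It holds even if a query at $x$ reveals the entire function $f(x,\cdot)$ on $C$, so no choice of regularization can avoid it. We prove it for randomized methods and zero-sum games on the nonnegative part of a ball. For deterministic methods, we also prove it under (2), on a suitable polytope. In both cases the feasible set is known to the method, and the dimension is polynomial in the number of queries. The upper bounds adapt known techniques, which are credited where they are used.

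Section 2 introduces the accuracy measures and the basic properties of the coupling modulus. Section 3 gives a method that attains the rate, together with conditions under which it extends to the ordinary gap function. Section 4 proves the lower bounds and draws their consequences.

## 2 Gap functions and the coupling modulus

For $x\in C$, the *gap* and the *Minty gap* are

$$\varphi(x)=\max_{y\in C}\,[-f(x,y)],\qquad \psi(x)=\max_{y\in C}f(y,x).$$

Both are nonnegative, and $\varphi(x)=0$ exactly when $x$ solves (EP). The bifunction is *monotone* if $f(x,y)+f(y,x)\le0$ on $C\times C$. In that case $\psi\le\varphi$.

Let $-\varphi_\sigma(x)$ be the optimal value of (1) with $z=x$. For $x\in C$ and $0<\alpha<\beta$,

$$0\le\varphi_\alpha(x)-\varphi_\beta(x)\le\varphi_\alpha(x)\le\varphi(x)\le\varphi_\alpha(x)+\alpha D^2/2 .$$

A bound on $\varphi$ thus controls all the D-gap functions $\varphi_\alpha-\varphi_\beta$ at once.

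**Example 2.1.** If $f(x,y)=g(y)-g(x)$, then $\Gamma_f=0$. Adding such a term to any bifunction leaves $\Delta$ unchanged.

For a variational inequality, $f(x,y)=\langle F(x),y-x\rangle$ and $\Delta(x,x';y,y')=\langle F(x)-F(x'),y-y'\rangle$.

If $f(x,y)=-f(y,x)$ on $C\times C$, we call $f$ a *symmetric zero-sum game*: a player who uses $y$ against $x$ loses $f(x,y)$. Such an $f$ is monotone and concave in its first argument on $C$, and $\varphi=\psi$.

The modulus at one scale controls the mixed differences at every scale.

**Lemma 2.1.** *Let $t>0$ and $x,x',y,y'\in C$. Then*

$$|\Delta(x,x';y,y')|\le\Big\lceil\frac{\|x-x'\|}{t}\Big\rceil\Big\lceil\frac{\|y-y'\|}{t}\Big\rceil\Gamma_f(t)\le\Big(2+\frac{\|x-x'\|^2+\|y-y'\|^2}{t^2}\Big)\Gamma_f(t). \tag{4}$$

*Proof.* Divide both segments into pieces of length at most $t$. Then $\Delta$ is the sum of the mixed differences over all pairs of pieces, which gives the first inequality. The second follows from $(1+a)(1+b)\le2+a^2+b^2$. $\square$

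Admissibility is therefore no real restriction. If $\Gamma_f\not\equiv0$, the function $\sup_{\lambda\ge1}\Gamma_f(\lambda t)/\lambda^2$ is admissible and lies between $\Gamma_f(t)$ and $4\Gamma_f(t)$.

To relate this to the setting of [5], let $\omega$ always denote a positive, nondecreasing, concave function on $(0,\infty)$. Then $\omega(t)/t$ is nonincreasing, so $t\omega(t)$ is admissible. Consider the condition

$$\|\nabla_xf(x,y)-\nabla_xf(x,y')\|\le\omega(\|y-y'\|)\qquad \text{for all } x,y,y'\in C,\ y\ne y'. \tag{5}$$

By compactness, every continuously differentiable $f$ satisfies (5) for some $\omega$ with $\omega(0^+)=0$. The first assertion below is known (see [6]).

**Lemma 2.2.** *Let $f$ be continuously differentiable. Condition (2) implies that $f$ is monotone. Condition (5) implies $|\Delta(x,x';y,y')|\le\|x-x'\|\,\omega(\|y-y'\|)$ for $y\neq y'$, and hence $\Gamma_f(t)\le t\omega(t)$.*

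*Proof.* With $x_\tau=x'+\tau(x-x')$, we have

$$\Delta(x,x';y,y')=\int_0^1\langle\nabla_xf(x_\tau,y)-\nabla_xf(x_\tau,y'),\,x-x'\rangle\,d\tau .$$

This proves the second assertion. For the first, use $\Delta(x,y;x,y)=-f(x,y)-f(y,x)$. $\square$

## 3 Solution method

We use the extragradient step for equilibrium problems [12, 20]. Given $z^k\in C$ and $\sigma_k\ge0$, it computes

$$\begin{aligned}y^k&\in\arg\min\{f(z^k,y)+\tfrac{\sigma_k}{2}\|y-z^k\|^2:y\in C\},\\ z^{k+1}&\in\arg\min\{f(y^k,y)+\tfrac{\sigma_k}{2}\|y-z^k\|^2:y\in C\}.\end{aligned}\tag{6}$$

Its error is the computable number

$$\varepsilon_k=\Delta(z^k,y^k;z^{k+1},y^k)-\tfrac{\sigma_k}{2}\big(\|y^k-z^k\|^2+\|z^{k+1}-y^k\|^2\big). \tag{7}$$

We write $r_+=\max\{r,0\}$.

**Lemma 3.1.** *For all $y\in C$ and $t>0$,*

$$-f(y^k,y)\le\tfrac{\sigma_k}{2}\big(\|y-z^k\|^2-\|y-z^{k+1}\|^2\big)+\varepsilon_k, \tag{8}$$

$$\varepsilon_k\le2\Gamma_f(t)+D^2\big(2\Gamma_f(t)/t^2-\sigma_k\big)_+ . \tag{9}$$

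*Proof.* Both objectives in (6) are $\sigma_k$-strongly convex, so

$$\begin{aligned}f(y^k,z^{k+1})+\tfrac{\sigma_k}{2}\big(\|z^{k+1}-z^k\|^2+\|y-z^{k+1}\|^2\big)&\le f(y^k,y)+\tfrac{\sigma_k}{2}\|y-z^k\|^2,\\ f(z^k,y^k)+\tfrac{\sigma_k}{2}\big(\|y^k-z^k\|^2+\|z^{k+1}-y^k\|^2\big)&\le f(z^k,z^{k+1})+\tfrac{\sigma_k}{2}\|z^{k+1}-z^k\|^2.\end{aligned}$$

Adding these inequalities and using $f(y^k,y^k)=0$ gives (8). Inequality (9) follows from (4), since the sum of squares in (7) is at most $2D^2$. $\square$

The regularization is increased in proportion to the observed error, in the spirit of the universal methods of [3, 21].

**Algorithm**

*Step 0.* Choose $z^1\in C$. Set $\sigma_1=0$ and $k=1$.

*Step 1.* Compute $y^k$, $z^{k+1}$ and $\varepsilon_k$ by (6) and (7).

*Step 2.* Set $x^k=(y^1+\dots+y^k)/k$ and $\sigma_{k+1}=\sigma_k+(\varepsilon_k)_+/D^2$. Increase $k$ by one and return to Step 1.

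**Theorem 3.1.** *If $f$ is monotone, then $\psi(x^N)\le6\,\Gamma_f(D/\sqrt N)$ for all $N\ge1$. If $f(\cdot,y)$ is concave on $C$ for every $y\in C$, the same bound holds for $\varphi(x^N)$.*

*Proof.* Put $t=D/\sqrt N$. By (9),

$$\sigma_{k+1}\le\max\{\sigma_k,\,2\Gamma_f(t)/t^2\}+2\Gamma_f(t)/D^2 .$$

Hence $\sigma_{N+1}D^2\le4N\Gamma_f(t)$. Sum (8) over $k$. Since $\sigma_k$ is nondecreasing and $\sum_{k\le N}\varepsilon_k\le\sigma_{N+1}D^2$, every $y\in C$ satisfies

$$-\frac1N\sum_{k=1}^Nf(y^k,y)\le\frac{\sigma_ND^2/2+\sigma_{N+1}D^2}{N}\le6\,\Gamma_f(t).$$

If $f$ is monotone, the left side is at least $N^{-1}\sum_kf(y,y^k)\ge f(y,x^N)$. In the concave case it is at least $-f(x^N,y)$. $\square$

In particular, if $f$ is continuously differentiable and satisfies (2), Lemma 2.2 gives $\psi(x^N)=o(N^{-1/2})$.

### 3.1 The ordinary gap without concavity

To control $\varphi$ for a general monotone bifunction, we use recursive regularization [1, 8]. This procedure needs an upper bound on the coupling modulus.

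**Theorem 3.2.** *Let $f$ be monotone and let $\Gamma\ge\Gamma_f$ be admissible. Choose positive integers $J,n_0,\dots,n_{J-1}$ and put $\rho_j=2^{-j}D$. Suppose $E>0$ bounds $|\Delta(x,x';y,y')|$ for all points of $C$ with $\|x-x'\|\le\rho_J$. Then $1+2\sum_jn_j$ subproblems (1) suffice to compute $\hat x\in C$ such that*

$$\varphi(\hat x)\le48\sum_{j=0}^{J-1}2^j\,\Gamma(\rho_j/\sqrt{n_j})+4E. \tag{10}$$

*Proof.* Put $t_j=\rho_j/\sqrt{n_j}$ and $\lambda_j=24\Gamma(t_j)/\rho_j^2$, and choose $c^0\in C$. At stage $j$ define

$$q_j(y)=\sum_{i=0}^j\frac{\lambda_i}{2}\|y-c^i\|^2,\qquad f_j(x,y)=f(x,y)+q_j(y)-q_j(x).$$

The bifunction $f_j$ is monotone and has the same mixed differences as $f$. Starting from $c^j$, perform $n_j$ steps (6) for $f_j$ with the constant parameter $2\Gamma(t_j)/t_j^2$. All the subproblems are of the form (1). Let $c^{j+1}$ be the average of the resulting points $y^k$.

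Set $f_{-1}=f$. By Ky Fan's inequality [11], every problem satisfying our standing assumptions has a solution. Let $p^j$ be a solution for $f_j$. For $j\ge0$ it minimizes the strongly convex function $f_j(p^j,\cdot)$ over $C$, so

$$-f_j(y,p^j)\ge f_j(p^j,y)\ge\tfrac{\lambda_j}{2}\|y-p^j\|^2\qquad\text{for all } y\in C. \tag{11}$$

We show by induction that $\|p^{j-1}-c^j\|\le\rho_j$. This is clear for $j=0$. Suppose it holds for some $j<J$. Monotonicity gives $f_{j-1}(p^j,p^{j-1})\le0$. The second inequality of (11), with $y=p^{j-1}$, then yields

$$\|p^j-p^{j-1}\|^2+\|p^j-c^j\|^2\le\|p^{j-1}-c^j\|^2\le\rho_j^2. \tag{12}$$

Average (8) over stage $j$ with $y=p^j$. By (9), (11) and (12),

$$\frac{\lambda_j}{2}\|c^{j+1}-p^j\|^2\le\frac{\Gamma(t_j)\rho_j^2}{t_j^2n_j}+2\Gamma(t_j)=3\Gamma(t_j).$$

Thus $\|c^{j+1}-p^j\|\le\rho_{j+1}$, which completes the induction.

Let $p=p^{J-1}$. By (12), $\|p-c^j\|\le\rho_j+\rho_{j+1}+\dots\le2\rho_j$ for $j<J$. The optimality of $p$ and the convexity of $f(p,\cdot)$ give $f(p,y)\ge-\langle\nabla q_{J-1}(p),y-p\rangle$ for $y\in C$. Consequently,

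$$\varphi(p)\le2D\sum_{j<J}\lambda_j\rho_j=48\sum_{j<J}2^j\Gamma(t_j).$$

Finally, let $c=c^J$, and let $\hat x$ minimize $f(c,y)+E\|y-c\|^2/\rho_J^2$ over $C$. With $r=\|\hat x-c\|/\rho_J$, comparison with $p$ gives $f(c,\hat x)+Er^2\le f(c,p)+E$. Subdividing the segment from $c$ to $\hat x$, we obtain for every $y\in C$

$$\begin{aligned}-f(\hat x,y)&\le f(c,\hat x)-f(c,y)+(1+r)E\\&\le f(c,p)-f(c,y)+(2+r-r^2)E\\&\le-f(p,y)+(3+r-r^2)E\le\varphi(p)+4E.\qquad\square\end{aligned}$$

**Corollary 3.1.** *Let $f$ be monotone, $N\ge2$ and $t=D/\sqrt N$.*

*(a) If $\Gamma_f(r)\le Mr^\gamma$ for all $r>0$, with $1<\gamma\le2$, then $O(N)$ subproblems give $\varphi(\hat x)=O(Mt^\gamma)$. The constants depend only on $\gamma$.*

*(b) If $f$ is continuously differentiable and satisfies (5), then $5N$ subproblems give $\varphi(\hat x)=O\big((\log N)^{3/2}\,t\omega(t)\big)$, with an absolute constant.*

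*Proof.* (a) Take $\Gamma(r)=Mr^\gamma$, $J=\lceil(\log_2N)/(\gamma-1)\rceil$ and $n_j=\lceil N2^{-j(\gamma-1)/\gamma}\rceil$. Then $\sum_jn_j=O(N)$, and the $j$-th summand in (10) is at most $2^{-j(\gamma-1)/2}Mt^\gamma$. By (4), we may take $E=2^J\Gamma(\rho_J)\le MD^\gamma/N\le Mt^\gamma$.

(b) Take $\Gamma(r)=r\omega(r)$, $J=\lceil\log_2N\rceil$ and $n_j=\lceil N/J\rceil$. At most $1+2(N+J)\le5N$ subproblems are used. Since $\omega(\lambda t)\le(1+\lambda)\omega(t)$, the $j$-th summand is at most $\sqrt J(1+2^{-j}\sqrt J)\,t\omega(t)$. By Lemma 2.2, we may take $E=\rho_J\omega(D)\le t\omega(t)$. $\square$

## 4 Lower bounds

We now allow a method much more than the solution of (1). A *query* is a pair $(x,y)\in\mathbb R^n\times C$. Its *answer* consists of the whole function $f(x,\cdot)$ on $C$, together with the vector $\nabla_xf(x,y)$.

An *$(N,Q)$-method* knows $C$, makes $N$ rounds of at most $Q$ simultaneous queries, and returns a point $\hat x\in C$. Its choices are arbitrary functions of the earlier answers and, if it is randomized, of a random seed.

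One query suffices to solve every subproblem at $x$, for all centers, parameters and auxiliary bifunctions. Two further queries give the gradient of a D-gap function. Infeasible iterates are allowed, so the model includes the algorithm of [5]. A method that solves auxiliary *equilibrium* problems is included when its inner queries are counted.

Throughout this section, $D>0$, integers $N,Q\ge1$ and an admissible $\Gamma$ are fixed. We set

$$T=N+1,\qquad s=D/\sqrt{3T},\qquad c=\Gamma(s)/8 .$$

Admissibility and $s\ge D/\sqrt{6N}$ give

$$c/4\ge\Gamma(D/\sqrt N)/200,\qquad 8c\min\{1,t/s\}^2\le\Gamma(t)\quad\text{for all } t>0. \tag{13}$$

If $\Gamma(t)=t\omega(t)$, we also have

$$(8c/s)\min\{1,t/s\}\le\omega(t). \tag{14}$$

### 4.1 A game that reveals one coordinate at a time

For $a,b\in\mathbb R^T$, with the convention $a_0=b_0=1$, let

$$K_T(a,b)=\sum_{k=0}^{T-1}(a_kb_{k+1}-a_{k+1}b_k).$$

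Suppose $a$ and $b$ are nonincreasing with entries in $[0,1]$. Write $a_k=\Pr(U\ge k)$ and $b_k=\Pr(V\ge k)$ for independent $U,V\in\{0,\dots,T\}$. The $k$-th summand equals $(a_k-a_{k+1})b_{k+1}-(b_k-b_{k+1})a_{k+1}$, so

$$K_T(a,b)=\Pr(V>U)-\Pr(U>V)\in[-1,1]. \tag{15}$$

This is the classical game in which the larger number wins. It was used in [25] against the double oracle algorithm.

We make two changes. First, the players specify their sequences through running minima with small increasing offsets. Such offsets go back to lower bounds for convex minimization [16, 18]. Second, we add a terminal term. It cancels the dependence on the end of the sequence, which would otherwise expose all the coordinates, and it preserves convexity. With $\delta=1/(3T)$, define

$$\begin{aligned}\mu_k(u)&=\min\{1,\ u_1+\delta,\ u_2+2\delta,\ \dots,\ u_k+k\delta\},\\ A_T(a,b)&=K_T(a,b)+(a_T-b_T)\min\{a_T,b_T\},\\ L_T(u,v)&=A_T(\mu(u),\mu(v)).\end{aligned}$$

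For $1\le\ell\le T$, the functions $K_\ell$, $A_\ell$ and $L_\ell$ are given by the same formulas, with the same $\delta$, using only the first $\ell$ coordinates.

**Lemma 4.1.** *The following statements hold.*

*(a) $L_T(u,v)=-L_T(v,u)$, and $L_T(\cdot,v)$ is convex on $\mathbb R^T$ for every $v\in\mathbb R^T$.*

*(b) If $u\ge0$ and $|v_k|\le\delta/2$ for all $k\ge\ell$, then $L_T(u,v)=L_\ell(u,v)$.*

*(c) If $u_k\ge1$ for all $k$ and $v_T\le\delta/2$, then $L_T(u,v)\le-1/4$.*

*Proof.* (a) Skew-symmetry is immediate. The function $A_T(\cdot,b)$ is differentiable, with

$$\frac{\partial A_T}{\partial a_k}=b_{k+1}-b_{k-1}\quad(1\le k<T),\qquad \frac{\partial A_T}{\partial a_T}=2\min\{a_T,b_T\}-b_T-b_{T-1}. \tag{16}$$

Hence it is convex. For $b=\mu(v)$ we have $b_0\ge b_1\ge\dots\ge b_T$, so all these derivatives are nonpositive. Each $\mu_k$ is concave, and therefore the composition is convex.

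(b) Let $a=\mu(u)$ and $b=\mu(v)$. We have $b_\ell\le(\ell+\frac12)\delta$. For $k>\ell$, both $u_k+k\delta$ and $v_k+k\delta$ are at least $(\ell+\frac12)\delta$. It follows that $b_k=b_\ell$ for $k\ge\ell$, and that

$$\min\{a_T,b_\ell\}=\min\{a_\ell,b_\ell\}=:\theta .$$

The first fact gives $K_T(a,b)=K_\ell(a,b)+b_\ell(a_\ell-a_T)$. For both $r=a_T$ and $r=a_\ell$, the second gives

$$(r-b_\ell)\min\{r,b_\ell\}=b_\ell r+\theta(\theta-2b_\ell).$$

Thus $A_T(a,b)=K_\ell(a,b)+b_\ell a_\ell+\theta(\theta-2b_\ell)=A_\ell(a,b)$.

(c) Here $\mu(u)=(1,\dots,1)$, and $b=\mu(v)$ satisfies $b_T\le(T+\frac12)\delta\le\frac12$. Therefore

$$L_T(u,v)=b_T-1+(1-b_T)b_T=-(1-b_T)^2\le-\tfrac14.\qquad\square$$

The map $\mu$ can expand Euclidean distances by a factor $\sqrt T$. Nevertheless, the coupling of $L_T$ is bounded independently of $T$.

**Lemma 4.2.** *On $\mathbb R^T_+\times\mathbb R^T_+$, the function $L_T$ is $2$-Lipschitz in each argument, and*

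$$|L_T(u,v)-L_T(u',v)-L_T(u,v')+L_T(u',v')|\le8\min\{1,\|u-u'\|\}\min\{1,\|v-v'\|\}. \tag{17}$$

*Proof.* All the running minima now lie in $[0,1]$. The absolute values of the derivatives in (16) sum to $b_0+b_1-2\min\{a_T,b_T\}\le2$. Hence

$$|L_T(u,v)-L_T(u',v)|\le2\|\mu(u)-\mu(u')\|_\infty\le2\min\{1,\|u-u'\|\}.$$

By skew-symmetry, the same bound holds in the second argument. This proves the Lipschitz property. It also proves (17) when at least one of $g=u-u'$ and $h=v-v'$ has norm at least one. It remains to bound the mixed difference by $8\|g\|\|h\|$.

The derivative of the terminal term with respect to $a_T$ is $2\min\{a_T,b_T\}-b_T$, which is $1$-Lipschitz in $b_T$. That term therefore contributes at most $\|g\|\|h\|$.

For $K_T$, put $a(\tau)=\mu(u'+\tau g)$, $b(\tau')=\mu(v'+\tau'h)$ and $g_0=h_0=0$. These curves are piecewise affine. Except at finitely many parameter values,

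$$\dot a_k=g_{j(k)},\qquad \dot b_k=h_{l(k)} .$$

Here $j(k),l(k)\in\{0,\dots,k\}$ are the first indices attaining the respective minima, and index $0$ denotes the constant $1$. Both $j$ and $l$ are nondecreasing in $k$. The mixed difference of $K_T$ is the integral over $[0,1]^2$ of

$$\sum_{k=0}^{T-1}(\dot a_k\dot b_{k+1}-\dot a_{k+1}\dot b_k)=\sum_{k=0}^{T-1}\dot a_k(\dot b_{k+1}-\dot b_k)+\sum_{k=0}^{T-1}\dot a_{k+1}(\dot b_{k+1}-\dot b_k)-\dot a_T\dot b_T .$$

In the first sum on the right, group the indices on which $j$ is constant. The sum telescopes to

$$\sum_{i=1}^rg_{j_i}\big(h_{l(k_i)}-h_{l(k_{i-1})}\big),$$

where $0=k_0<\dots<k_r=T$ and the $j_i$ are distinct. Since $l$ is nondecreasing, each coordinate of $h$ occurs in at most two nonzero differences. The squares of the differences thus sum to at most $4\|h\|^2$. By the Cauchy–Schwarz inequality, the sum has absolute value at most $2\|g\|\|h\|$.

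The second sum is treated in the same way, and $|\dot a_T\dot b_T|\le\|g\|\|h\|$. Including the terminal term, the total is at most $6\|g\|\|h\|$. $\square$

The grouping argument is an elementary case of the duality between step functions and functions of bounded quadratic variation (see [13]).

We next hide the $T$ relevant coordinates among many others. The probabilistic argument follows the pattern of [16, 24].

**Theorem 4.1.** *Let $n=1152\,QT^5$ and $C=\{x\in\mathbb R^n_+:\|x\|\le D/\sqrt3\}$. For every randomized $(N,Q)$-method on $C$, there is an infinitely differentiable symmetric zero-sum game $f$ with $\Gamma_f\le\Gamma$ such that*

$$\varphi(\hat x)=\psi(\hat x)\ge\frac{1}{200}\,\Gamma\Big(\frac{D}{\sqrt N}\Big) \tag{18}$$

*with probability at least $1/2$. If $\Gamma(t)=t\omega(t)$, then $f$ satisfies (5). If $\Gamma(t)=Mt$, then $f$ is $(M/4)$-Lipschitz in each argument on $C\times C$.*

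*Proof.* Put $R=s\sqrt T=D/\sqrt3$. The diameter of $C$ is $\sqrt2R\le D$. Divide the coordinates into $T$ blocks of size $m=1152\,QT^4$. Choose $i_k$ uniformly from block $k$, independently for $k=1,\dots,T$, and write $x_I=(x_{i_1},\dots,x_{i_T})$.

Let $\xi,\zeta$ be independent random vectors with the same smooth density, supported in $[0,\delta/4]^T$. Let $\pi$ be a smooth map from $\mathbb R^n$ into the ball of radius $2R$ that is the identity on the ball of radius $R$. Define

$$f^\ell(x,y)=c\,\mathbb E_{\xi,\zeta}\,L_\ell\big(y_I/s+\xi,\ \pi(x)_I/s+\zeta\big),\qquad f=f^T .$$

The function $f^\ell$ depends on the hidden indices only through $i_1,\dots,i_\ell$.

*Properties of $f$.* Convolution makes $f$ infinitely differentiable. By Lemma 4.1(a), it is convex in $y$ for every $x\in\mathbb R^n$ and skew-symmetric on $C\times C$. For points of $C$, Lemma 4.2 gives

$$|\Delta(x,x';y,y')|\le8c\min\{1,\|x-x'\|/s\}\min\{1,\|y-y'\|/s\}.$$

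By (13), $\Gamma_f\le\Gamma$.

If $\Gamma(t)=t\omega(t)$, then (14) shows that $f(\cdot,y)-f(\cdot,y')$ has Lipschitz constant $\omega(\|y-y'\|)$ on $C$. Since $C$ has nonempty interior, (5) follows. Lemma 4.2 also gives $f$ the Lipschitz constant $2c/s$ in each argument, which equals $M/4$ when $\Gamma(t)=Mt$.

*Information revealed by a query.* Call $x\in\mathbb R^n$ *$\ell$-blind* if

$$|\pi(x)_{i_k}|<s\delta/4\qquad\text{for all }k\ge\ell .$$

This is an open condition. By Lemma 4.1(b), $f(x',y)=f^\ell(x',y)$ for all $y\in C$ and all $x'$ near such a point. Hence $f$ and $f^\ell$ give the same answer to any query whose first component is $\ell$-blind.

Fix the seed of the method. Consider a simulated run in which round $\ell$ is answered using $f^\ell$. The queries of round $\ell$ then depend only on $i_1,\dots,i_{\ell-1}$. The output depends only on $i_1,\dots,i_N$, and we regard it as a point chosen in round $T$.

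For any $x$, the number of coordinates of $\pi(x)$ with absolute value at least $s\delta/4$ is at most

$$\frac{4R^2}{(s\delta/4)^2}=576\,T^3 .$$

By independence, a point chosen in round $\ell$ fails to be $\ell$-blind with probability at most $576\,T^3/m$. There are at most $QT$ such points. With probability at least $1/2$, every one of them is blind for its round. On that event, induction on $\ell$ shows that the simulated run is the actual run on $f$.

*The final gap.* On the same event, $\hat x_{i_T}<s\delta/4$. Let $y$ equal $s$ at the coordinates $i_1,\dots,i_T$ and zero elsewhere. Then $y\in C$, and Lemma 4.1(c) gives $f(\hat x,y)\le-c/4$. By (13), inequality (18) follows.

Averaging over the seed shows that some fixed choice of $i_1,\dots,i_T$ satisfies (18) with probability at least $1/2$. $\square$

Because $f=f^\ell$ for all first arguments near a blind point, the theorem remains valid if answers also contain every derivative of $f$ with respect to $x$ on $\{x\}\times C$.

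### 4.2 Monotone gradient mappings

The games just constructed need not satisfy (2). We now show that (2) gives no better rate for deterministic methods. The examples are bilinear and zero-sum, so their interactions are skew-symmetric, like those of the Nash test problems in [5]. The feasible set takes over the role of the running minima.

**Theorem 4.2.** *There is a polytope $C$ of diameter at most $D$, in dimension polynomial in $N$ and $Q$, with the following property. For every deterministic $(N,Q)$-method on $C$, inequality (18) holds for some*

$$f(x,y)=\langle F(x),y-x\rangle,$$

*where $F$ is affine with skew-symmetric linear part and $\Gamma_f\le\Gamma$. In particular, $f$ satisfies (2). If $\Gamma(t)=t\omega(t)$, then $f$ satisfies (5), and $F$ has modulus of continuity $\omega$ on $C$.*

*Proof.* *The feasible set.* Let $m=400\,QT^3$, and consider the rooted $m$-ary tree of depth $T$. Assign a unit vector $e_p\in\mathbb R^n$ to each non-root node so that

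$$|\langle e_p,e_q\rangle|\le1/(4m)\qquad\text{for } p\ne q .$$

Such vectors exist whenever $n>64m^2(T+1)\ln m$. Indeed, independent normalized sign vectors violate any one of these conditions with probability at most $2\exp(-n/(32m^2))$, by Hoeffding's inequality, and there are fewer than $m^{2T+2}/2$ pairs.

The Gram matrix of any $m$ or fewer of these vectors has norm at most $5/4$. Let $\chi_p$ be the sum of the vectors along the path from the root to $p$, with $\chi_{\rm root}=0$. Define

$$C=\operatorname{conv}\{s\chi_p: p\text{ a node}\}.$$

Its points have norm at most $s\sqrt{5T/4}$, and its diameter is at most $s\sqrt{5T/2}\le D$.

*The answers.* We will choose vectors $w_1,\dots,w_T$, forming the columns of a matrix $W$, and set

$$a(x)=W^{\mathsf T}x/s,\qquad f(x,y)=c\,K_T(a(y),a(x)).$$

The gradient of $K_T(\cdot,b)$ is $B(b)=(b_{k+1}-b_{k-1})_{k=1}^T$, where $b_0=1$ and $b_{T+1}=0$. The linear part of $B$ is skew-symmetric and has norm at most $2$. Hence $f$ has the required form, with

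$$F(x)=(c/s)\,WB(a(x)),\qquad \nabla_xf(x,y)=-F(y).$$

Let $p_0$ be the root. Once the queries of round $\ell$ are known, let $V_\ell$ be the span of both components of all the queries so far. For $\ell=T$, use all the queries together with the output. Then $\dim V_\ell\le2QT$.

Let $P_\ell$ be the orthogonal projection onto $V_\ell$. The sum of $\|P_\ell e_p\|^2$ over the children $p$ of $p_{\ell-1}$ is at most $\frac54\dim V_\ell$. We can therefore choose a child $p_\ell$ such that

$$\|P_\ell e_{p_\ell}\|^2\le\frac{5QT}{2m}=\frac{1}{160\,T^2}.$$

Put $w_\ell=e_{p_\ell}-P_\ell e_{p_\ell}$. If $x$ is a component of a query of round $\ell$, then $a_k(x)=0$ for all $k\ge\ell$. Thus $F(x)$ is determined by $w_1,\dots,w_\ell$. Each round can be answered before the later vectors are chosen, and all the answers agree with the final $f$. Moreover, $a_T(\hat x)=0$.

*The estimates.* We have $\|W\|\le\sqrt{5/4}+1/\sqrt{160}\le5/4$. Write $x\in C$ as a convex combination of the points $s\chi_p$. Let $\bar a_k(x)$ be the total weight of $p_k$ and its descendants. The sequence $\bar a(x)$ is nonincreasing with entries in $[0,1]$. The remainder $r(x)=a(x)-\bar a(x)$ satisfies

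$$\|r(x)\|\le\sqrt T\Big(\frac{T}{4m}+\frac{\sqrt{5T/4}}{\sqrt{160}\,T}\Big)\le\frac18 .$$

Telescoping gives $\|B(\bar a(x))\|_1\le2$, so $\|B(a(x))\|\le9/4$. Thus $\|F\|\le3c/s$ on $C$, while $F$ has Lipschitz constant at most $4c/s^2$. It follows that

$$\|F(x)-F(x')\|\le(6c/s)\min\{1,\|x-x'\|/s\}\qquad\text{for } x,x'\in C. \tag{19}$$

Together with (14), this proves the assertions involving $\omega$.

By (15), $|K_T(a(y),a(x))|\le1+\frac9{32}+\frac14<2$ on $C\times C$, so $|\Delta|\le8c$. Combining this with (19) gives $\Gamma_f(t)\le8c\min\{1,t/s\}^2\le\Gamma(t)$.

Finally, take $y=s\chi_{p_T}$, for which $\bar a(y)=(1,\dots,1)$. Then

$$K_T(a(y),a(\hat x))=a_T(\hat x)-1+\langle B(a(\hat x)),r(y)\rangle\le-1+\tfrac9{32}<-\tfrac14 .$$

By (13), inequality (18) follows. $\square$

### 4.3 Optimal rates

Let $\mathcal E(N,D,\Gamma)$ be the supremum, over all dimensions and all feasible sets of diameter at most $D$, of

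$$\inf_{\text{randomized }(N,1)\text{-methods}}\ \ \sup_f\ \mathbb E\,\psi(\hat x).$$

The inner supremum is over continuously differentiable monotone bifunctions with $\Gamma_f\le\Gamma$.

**Corollary 4.1.** *For every admissible $\Gamma$ and every $N\ge2$,*

$$\frac1{400}\,\Gamma(D/\sqrt N)\le\mathcal E(N,D,\Gamma)\le18\,\Gamma(D/\sqrt N).$$

*The same bounds hold when only deterministic methods and bifunctions satisfying (2) are considered.*

*Proof.* The lower bounds follow from Theorems 4.1 and 4.2. Each iteration of the algorithm in Section 3 needs only the two functions $f(z^k,\cdot)$ and $f(y^k,\cdot)$. Run it for $\lfloor N/2\rfloor\ge N/3$ iterations, and use Theorem 3.1, Lemma 2.2 and $\Gamma(\sqrt3\,t)\le3\Gamma(t)$. $\square$

Since $\varphi=\psi$ in both constructions, the bounds on the ordinary gap in Theorem 3.1 and Corollary 3.1(a) are optimal as well. Corollary 3.1(b) is optimal up to its logarithmic factor.

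Taking $\omega(t)=Mt^\nu$ in Theorem 4.2 also proves that the mirror-prox rate $MD^{1+\nu}N^{-(1+\nu)/2}$ [17, 22] is optimal among deterministic methods, for every $0\le\nu\le1$. This concerns monotone variational inequalities whose operator is Hölder on a general compact convex set.

The last consequence concerns learning in games. In round $k$, two players choose $u^k,v^k\in C$. They then observe their entire loss functions $f(v^k,\cdot)$ and $f(u^k,\cdot)$ on $C$. A player's regret is the total loss incurred minus the total loss of the best fixed strategy.

**Corollary 4.2.** *Let $M>0$, and let $C$ be the set of Theorem 4.1 with $Q=2$. For any two learning rules on $C$, possibly randomized and coordinated, there is a symmetric convex–concave zero-sum game, $M$-Lipschitz in each argument, in which the sum of their regrets after $N$ rounds is at least $MD\sqrt N/50$ with probability at least $1/2$.*

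*Proof.* The two rules form an $(N,2)$-method with output $\bar v=N^{-1}\sum_kv^k$. Define $\bar u$ similarly. The incurred losses cancel, so by concavity the sum of the regrets satisfies

$$\max_{y\in C}\sum_k[-f(v^k,y)]+\max_{y\in C}\sum_k[-f(u^k,y)]\ge N\varphi(\bar v)+N\varphi(\bar u)\ge N\varphi(\bar v).$$

Apply Theorem 4.1 with $\Gamma(t)=4Mt$. $\square$

These lower bounds concern particular high-dimensional feasible sets, and do not exclude faster rates in fixed dimension. We leave open whether the logarithmic factor in Corollary 3.1(b) is necessary and whether Theorem 4.2 extends to randomized methods.

## References

[1] Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. Adv. Neural Inf. Process. Syst. 31 (2018)

[2] Alshahrani, M.: A variable-metric non-monotone line search method for mixed variational inequalities and equilibrium problems. arXiv:2606.22869 (2026)

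[3] Bach, F., Levy, K.Y.: A universal algorithm for variational inequalities adaptive to smoothness and noise. Conference on Learning Theory (2019)

[4] Bigi, G., Castellani, M., Pappalardo, M., Passacantando, M.: Existence and solution methods for equilibria. European J. Oper. Res. 227, 1–11 (2013)

[5] Bigi, G., Passacantando, M.: D-gap functions and descent techniques for solving equilibrium problems. J. Global Optim. 62, 183–203 (2015)

[6] Bigi, G., Passacantando, M.: Twelve monotonicity conditions arising from algorithms for equilibrium problems. Optim. Methods Softw. 30, 323–337 (2015)

[7] Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vision 40, 120–145 (2011)

[8] Chen, L., Luo, L.: Near-optimal algorithms for making the gradient small in stochastic minimax optimization. J. Mach. Learn. Res. 25 (2024)

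[9] Cherugondi, C.: A note on D-gap functions for equilibrium problems. Optimization 62, 211–226 (2013)

[10] Correcting best responses: decision-dependent proximal point methods for monotone games. arXiv:2612.21003 (2026)

[11] Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.) Inequalities III, pp. 103–113. Academic Press, New York (1972)

[12] Flåm, S.D., Antipin, A.S.: Equilibrium programming using proximal-like algorithms. Math. Program. 78, 29–41 (1997)

[13] Hadac, M., Herr, S., Koch, H.: Well-posedness and scattering for the KP-II equation in a critical space. Ann. Inst. H. Poincaré Anal. Non Linéaire 26, 917–941 (2009)

[14] Konnov, I.V., Pinyagina, O.V.: D-gap functions for a class of equilibrium problems in Banach spaces. Comput. Methods Appl. Math. 3, 274–286 (2003)

[15] Nemirovski, A.: Information-based complexity of linear operator equations. J. Complexity 8, 153–175 (1992)

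[16] Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. J. Complexity 10, 451–463 (1994)

[17] Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. 15, 229–251 (2004)

[18] Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)

[19] Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. 185, 1–35 (2021)

[20] Quoc, T.D., Muu, L.D., Nguyen, V.H.: Extragradient algorithms extended to equilibrium problems. Optimization 57, 749–776 (2008)

[21] Rodomanov, A., Kavis, A., Wu, Y., Antonakopoulos, K., Cevher, V.: Universal gradient methods for stochastic convex optimization. International Conference on Machine Learning (2024)

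[22] Stonyakin, F., Gasnikov, A., Dvurechensky, P., Alkousa, M., Titov, A.: Generalized mirror prox for monotone variational inequalities: universality and inexact oracle. arXiv:1806.05140 (2018)

[23] Stonyakin, F., et al.: Inexact relative smoothness and strong convexity for optimization and variational inequalities by inexact model. arXiv:2001.09013 (2020)

[24] Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. Adv. Neural Inf. Process. Syst. 29 (2016)

[25] Zhang, B.H., Sandholm, T.: Exponential lower bounds on the double oracle algorithm in zero-sum games. International Joint Conference on Artificial Intelligence (2024)

[26] Zhang, J., Hong, M., Zhang, S.: On lower iteration complexity bounds for the convex concave saddle point problems. Math. Program. 194, 901–935 (2022)
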